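# Saturation in Low-noise Kernel Regression: Optimal Error Bounds with and without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With noiseless labels, the error of kernel ridge regression stops improving once the target is twice as smooth as the functions in the reproducing kernel Hilbert space. The known minimax lower bounds keep decreasing beyond this point. We close the gap. For well-specified targets under the standard source, capacity and embedding conditions, we determine the minimax error up to a constant factor, for every noise level and every number of labeled and unlabeled examples. Without unlabeled examples, no algorithm avoids saturation. For bounded kernels with eigenvalues of order $k^{-1/\gamma}$, the optimal noiseless rate slows at $n^{-2}$ and stops at $n^{-(3-\gamma)}$. For periodic Matérn kernels it stops at $n^{-2/\gamma}$. Unlabeled examples remove the limit, and we find how many are needed. The optimal error is attained by regression on the top eigenfunctions of the empirical integral operator.

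## 1. Introduction

The accuracy of kernel regression is usually described through the integral operator $L$ defined by the kernel and the marginal distribution. One assumes that the eigenvalues of $L$ decay like $k^{-1/\gamma}$ and that the target has the form $f=L^rg$. With $n$ labels and a fixed noise level, the minimax squared error has order $n^{-2r/(2r+\gamma)}$ (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018). Kernel ridge regression (KRR) attains it only for $r\le1$, a phenomenon called *saturation* (Li et al., 2023a). In this setting saturation is a defect of one algorithm, and other spectral filters cure it (Bauer et al., 2007).

Much less is known when the noise is small or absent. Jun et al. (2019) and Berthier et al. (2020) show that faster rates become possible. Calculations for Gaussian designs predict the noiseless error $n^{-2\min(r,1)/\gamma}$ for KRR (Bordelon et al., 2020; Cui et al., 2021), and Li et al. (2023b) and Long et al. (2024) prove versions of this prediction. Long et al. show that noiseless KRR is minimax optimal up to logarithmic factors as far as $r=1$, and that it saturates there. Velikanov et al. (2024) find a similar ceiling for other spectral filters in solvable models, and the same value $r=1$ appears in the rate doubling of kernel interpolation (Schaback, 1999).

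These findings concern particular algorithms. The lower bounds that apply to all algorithms fix the marginal distribution, and they continue to decrease with $r$. The optimal error for $r>1$ has therefore remained undetermined, as has the question of whether any algorithm escapes saturation at low noise. An information-theoretic saturation was recently found for covariates observed with error (arXiv:2612.42617), but the covariates here are exact.

In this work, we settle the problem with an idea from semi-supervised learning. Following Belkin & Niyogi (2004) and others, Ji et al. (2012) estimate the top eigenfunctions of $L$ from labeled and unlabeled examples, and fit the labels in their span. They study targets close to a ball of the kernel space, under an eigengap condition, and do not consider source conditions or saturation. Their construction separates two tasks that a spectral filter performs together: finding the subspace in which a smooth target lies, and fitting the target in it. We show that the first task has its own cost, which is what causes saturation. We compute this cost without an eigengap and prove that every algorithm pays it. Unlabeled data have also been used under source conditions by Caponnetto & Yao (2010) and Zhai et al. (2024), at a fixed noise level, where this cost is of lower order.

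To our knowledge, the following results are new.

- We prove a saturation lower bound for all algorithms. It holds even if the learner is told that the target is a multiple of the leading eigenfunction of $L$.
- For general bounded kernels, we obtain supervised rates faster than $n^{-2}$, with a second transition at $r=3/2$.
- We determine the joint dependence on labels, unlabeled examples and noise, with no logarithmic gap.

Section 2 describes the algorithm, Section 3 states the bounds, and Section 4 proves them. Section 5 concludes.

## 2. Setting and Algorithm

Let $\kappa$ be a measurable kernel on $\mathcal X$ with $\kappa(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. We write $\kappa_x=\kappa(x,\cdot)$. Inner products and norms without a subscript are those of $\mathcal H$.

We observe $N$ independent examples from an unknown distribution $P$. The first $n$ of them, where $8\le n\le N$, carry labels $y_i=f(x_i)+\xi_i$. The labeled pairs are i.i.d., with $\mathrm E[\xi_i\mid x_i]=0$ and $\mathrm E[\xi_i^2\mid x_i]\le\sigma^2$ for some $\sigma\in[0,1]$. Supervised learning is the case $N=n$. The error of a predictor is
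$$\mathcal R(\widehat f)=\mathrm E\big[(\widehat f(x)-f(x))^2\big],$$
where the expectation is over the data and a fresh $x\sim P$.

The integral operator is $L=\mathrm E[\kappa_x\otimes\kappa_x]$, acting on $\mathcal H$. The *empirical operator* of a set of examples is the average of $\kappa_{x_i}\otimes\kappa_{x_i}$ over that set.

Algorithm 1 has two stages. The first runs the eigenfunction regression of Ji et al. (2012) on batches of doubling size, and shrinks each solution toward the preceding one. The second corrects the result by KRR on the residuals, using the largest batch for which the test point has small leverage. The batches serve to avoid the logarithmic loss that comes with uniform matrix concentration.

---

**Algorithm 1** Eigenfunction Regression for Low Noise

1. **Input:** the data, an exponent $\alpha\in(0,1]$, a scale $t\in[n^{-1/\alpha},1]$, and a constant $K\ge1$.
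2. Let $J$ be the largest integer with $2^{J+3}\le n$. For $j=0,\dots,J$, set
$$m_j=2^{J+1-j},\qquad M_j=\lfloor N/n\rfloor m_j,\qquad t_j=2^{j/\alpha}Kt.$$
3. Set $g_{J+1}=0$. For $j=J,\dots,0$, take $M_j$ unused examples, of which $m_j$ are labeled. Let $\mathcal V_j$ be the span of the eigenfunctions of their empirical operator with eigenvalue at least $Kt_j$. Compute
$$g_j=\arg\min_{h\in\mathcal V_j}\ \frac1{m_j}\sum_{i\text{ labeled}}(h(x_i)-y_i)^2+t_j\|h-g_{j+1}\|^2. \tag{1}$$
4. For $j=0,\dots,J$, take $m_j$ unused labeled examples, with empirical operator $S_j$. Compute
$$h_j=\arg\min_{h\in\mathcal H}\ \frac1{m_j}\sum_i\big(g_0(x_i)+h(x_i)-y_i\big)^2+t_j\|h\|^2, \tag{2}$$
and define the leverage $\widehat\ell_j(x)=\langle\kappa_x,(S_j+t_j)^{-1}\kappa_x\rangle/m_j$.
5. **Output** $\widehat f(x)=g_0(x)+h_j(x)$, where $j$ is the smallest index with $\widehat\ell_j(x)\le1$. If there is none, output $g_0(x)$.

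---

Since $\sum_jm_j\le n/2$, the algorithm uses at most $n$ labeled and $N-n$ unlabeled examples.

**Implementation** An orthonormal basis of $\mathcal V_j$ is obtained from the eigenvectors of the kernel matrix of the batch. In this basis, (1) is a ridge regression with $\dim\mathcal V_j$ variables. In step 4, let $\mathbf G$ be the kernel matrix of the batch and let $\mathbf k_x=(\kappa(x_i,x))_i$. Then
$$\widehat\ell_j(x)=\frac{\kappa(x,x)-\mathbf k_x^\top(\mathbf G+m_jt_jI)^{-1}\mathbf k_x}{m_jt_j}.$$

## 3. Generalization Error Bounds

We first bound the error of Algorithm 1, and then show that no algorithm does better.

### 3.1. Generalization error of the proposed algorithm

Let $\lambda_i$ be the positive eigenvalues of $L$, with eigenfunctions $\phi_i$ orthonormal in $L^2(P)$. Then $\lambda_i\le1$, and the functions $\sqrt{\lambda_i}\phi_i$ are orthonormal in $\mathcal H$. For $t>0$, define
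$$\ell_t(x)=\langle\kappa_x,(L+t)^{-1}\kappa_x\rangle,\qquad \mathcal N(t)=\mathrm E\,\ell_t(x)=\operatorname{tr}L(L+t)^{-1}.$$
Fix $r\ge1/2$, $0<\gamma\le\alpha\le1$ and $A\ge1$. We make the following assumptions.

- **A0** *Source condition.* $f=\sum_i\lambda_i^rc_i\phi_i$ with $\sum_ic_i^2\le1$. Thus $f=L^{r-1/2}\omega$ with $\|\omega\|\le1$.
- **A1** *Eigenvalue decay.* $\mathcal N(t)\le At^{-\gamma}$ for all $t>0$.
- **A2** *Size of eigenfunctions.* If $\alpha>\gamma$, then $\sum_i\lambda_i^\alpha\phi_i(x)^2\le A$ almost surely. If $\alpha=\gamma$, we require only that, for all $t>0$,
$$\ell_t(x)\le At^{-\alpha}\quad\text{almost surely.} \tag{3}$$

**Remark 1** For $\gamma<1$, **A1** is equivalent, up to constants, to $\lambda_k=O(k^{-1/\gamma})$. Assumption **A2** is the embedding condition of Fischer & Steinwart (2020). It always implies (3), because $\lambda/(\lambda+t)\le(\lambda/t)^\alpha$. For $\alpha=1$ it holds automatically. The case $\alpha=\gamma$ includes uniformly bounded eigenfunctions, as assumed by Ji et al. (2012).

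The bounds involve the exponent
$$b=\min\Big\{2r-\alpha,\ \ 2-\alpha+(2r-2)\Big(1-\frac\gamma\alpha\Big),\ \ 2-\gamma\Big\}.$$
The three entries give the minimum for $r\le1$, for $1\le r\le1+\alpha/2$, and for $r\ge1+\alpha/2$, respectively. Note that $0\le b\le2r$. Put
$$B(t)=t^{2r}+\frac{t^b}{N},\qquad V(t)=\frac{\sigma^2t^{-\gamma}}n,\qquad \varepsilon^2=\min_{n^{-1/\alpha}\le t\le1}\big(B(t)+V(t)\big).$$

**Theorem 1.** *There are constants $K$ and $C$, depending only on $r,\alpha,\gamma,A$, such that under **A0**–**A2**, for every $t\in[n^{-1/\alpha},1]$, Algorithm 1 satisfies*
$$\mathcal R(\widehat f)\le C\big(B(t)+V(t)\big).$$
*In particular, the best choice of $t$ gives $\mathcal R(\widehat f)\le C\varepsilon^2$.*

**Remark 2** The terms $t^{2r}$ and $V(t)$ are the usual bias and variance. The term $t^b/N$ is the cost of estimating the eigenfunctions. It does not grow when more eigenfunctions are used, whereas a bound based on the eigengap deteriorates as the gaps close.

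### 3.2. Generalization error of an arbitrary algorithm

Every problem in Section 2 becomes, through $x\mapsto\kappa_x$, a problem for the linear kernel on the unit ball of $\ell^2$. This kernel is therefore the worst case.

**Theorem 2.** *Let $\kappa(x,x')=\langle x,x'\rangle$ on the unit ball of $\ell^2$, and let the noise be $N(0,\sigma^2)$. There is $c>0$, depending only on $r,\alpha,\gamma$, with the following property. For all $n,N,\sigma$ and every algorithm, some pair $(P,f)$ satisfying **A0**–**A2** with $A=1$ has $\mathcal R(\widehat f)\ge c\varepsilon^2$.*

The same phenomenon occurs for a standard kernel and nearly uniform marginals. For real $\nu>d/2$, the periodic Matérn kernel on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ is
$$\kappa(x,x')=c_\nu\sum_{k\in\mathbb Z^d}(1+4\pi^2|k|^2)^{-\nu}e^{2\pi ik\cdot(x-x')},$$
where $c_\nu$ makes $\kappa(x,x)=1$.

**Theorem 3.** *For this kernel, consider all marginals with a density in $[1/2,2]$, all targets satisfying **A0**, and $N(0,\sigma^2)$ noise. The minimax error has order $\varepsilon^2$, computed with $\alpha=\gamma=d/(2\nu)$. The constants depend only on $r,\nu,d$.*

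**Remark 3** For noiseless labels, the minimax error has order
$$n^{-2r/\alpha}+\frac{n^{-b/\alpha}}N. \tag{4}$$
Table 1 shows the supervised case. For Matérn kernels, every algorithm saturates at $r=1$. For general bounded kernels, smoothness beyond $r=1$ still helps, at a reduced rate, until $r=3/2$.

*Table 1.* Exponent $e$ of the minimax error $n^{-e}$ when $\sigma=0$ and $N=n$

| Class | $1/2\le r\le1$ | $1\le r\le3/2$ | $r\ge3/2$ |
|---|---|---|---|
| bounded kernels ($\alpha=1$) | $2r$ | $2+(2r-2)(1-\gamma)$ | $3-\gamma$ |
| Matérn kernels ($\alpha=\gamma$) | $2r/\gamma$ | $2/\gamma$ | $2/\gamma$ |

**Remark 4** By (4), the unsaturated rate $n^{-2r/\alpha}$ is attainable if and only if $N\gtrsim n^{(2r-b)/\alpha}$. Below this size, the error is inversely proportional to $N$. As $r$ grows, the gain over supervised learning exceeds any fixed power of $n$.

**Remark 5** Exact labels are not needed for this effect. When $N=n$, the two terms of $B$ are equal at $t=n^{-1/(2r-b)}$. Comparing $B$ with $V$ there shows that unlabeled data can improve the order of the error exactly when
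$$r>1\qquad\text{and}\qquad\sigma^2=o\big(n^{-(b+\gamma)/(2r-b)}\big).$$
This explains why the effect is invisible at a fixed noise level.

## 4. Analysis

Throughout, $C$ and $c$ denote positive constants with the dependence allowed in the theorem being proved. We use the Löwner–Heinz inequality: if $0\preceq X\preceq Y$ and $0\le\tau\le1$, then $X^\tau\preceq Y^\tau$. We also use that every empirical operator $S$ satisfies
$$\mathrm E\operatorname{tr}S(S+t)^{-1}\le\mathcal N(t), \tag{5}$$
by Jensen's inequality for this concave trace function.

### 4.1. Analysis for the proposed algorithm

Our basic tool compares the empirical and population resolvents in expectation. It needs no logarithmic oversampling.

**Proposition 1.** *There is $C_0\ge1$, depending only on $A$ and $\alpha$, such that for every $t>0$, the empirical operator $S$ of $m\ge t^{-\alpha}$ examples satisfies*
$$\mathrm E(S+t)^{-1}\preceq C_0(L+t)^{-1}.$$

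Three lemmas then control the estimated subspace, one round of the first stage, and one batch of the second stage.

**Lemma 1.** *Let $\mu>0$, and let $\widehat L$ be the empirical operator of an even number $M\ge2\mu^{-\alpha}$ of examples. Let $\Pi$ be the orthogonal projection onto the span of its eigenfunctions with eigenvalue at least $\mu$. Then*
$$\mathrm E\|f-\Pi f\|^2\le\frac C\mu\Big(\mu^{2r}+\frac{\mu^b}M\Big).$$

**Lemma 2.** *Let $g'$ be obtained from a fixed $g\in\mathcal H$ by one round of step 3 with parameters $m,M,t$. Suppose that $M$ is even, $M\ge m\ge t^{-\alpha}$ and $K^\alpha\ge2$. Then*
$$\mathrm E\|g'-f\|^2\le\frac{6C_0}{\sqrt K}\|g-f\|^2+\frac{C_K}t\Big(t^{2r}+\frac{t^b}M+\frac{\sigma^2t^{-\gamma}}m\Big),$$
*where $C_K$ may also depend on $K$.*

**Lemma 3.** *Fix $g_0\in\mathcal H$. Let $h$ and $\widehat\ell$ be obtained as in step 4, with parameters $m\ge t^{-\alpha}$ and $t$. Then*
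$$\mathrm E\big[(g_0(x)+h(x)-f(x))^2\,\mathbf 1\{\widehat\ell(x)\le1\}\big]\le t\|g_0-f\|^2+\frac{8A\sigma^2t^{-\gamma}}m.$$
*Moreover, $\Pr(\widehat\ell(x)>1\mid x)\le AC_0/(mt^\alpha)$ for almost every $x$.*

**Proof of Theorem 1** Let $W=B(t)+V(t)$, $\Gamma=2^{1+2r/\alpha}$ and $\eta=1/(2\Gamma)$. Choose $K$ so large that
$$6C_0K^{-1/2}\le\eta\qquad\text{and}\qquad 8AC_0K^{-\alpha}\le\eta.$$
We have $m_j\ge2^{-j}n/8$ and $M_j\ge2^{-j}N/16$. Hence $m_jt_j^\alpha\ge K^\alpha/8\ge1$, so the lemmas apply to every batch. Also,
$$t_j^{2r}+\frac{t_j^b}{M_j}+\frac{\sigma^2t_j^{-\gamma}}{m_j}\le C\Gamma^jW,\qquad \eta^{J+1}\le m_0^{-2r/\alpha}\le Ct^{2r}. \tag{6}$$

Let $D_j=\mathrm E\|g_j-f\|^2$, so that $D_{J+1}\le1$. The batches are independent, and Lemma 2 gives $D_j\le\eta D_{j+1}+C\Gamma^jW/t$. Since $\eta\Gamma=1/2$,
$$D_0\le\eta^{J+1}+CW/t\le CW/t.$$

Condition on $g_0$ and $x$. The batches of step 4 remain independent, and each has $\widehat\ell_j(x)>1$ with probability at most $\eta$. The event that batches $0,\dots,j-1$ are all rejected thus has probability at most $\eta^j$, and it is independent of batch $j$. Lemma 3 and the bound $|g_0(x)-f(x)|\le\|g_0-f\|$ yield
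$$\mathcal R(\widehat f)\le\sum_{j=0}^J\eta^j\Big(t_jD_0+\frac{8A\sigma^2t_j^{-\gamma}}{m_j}\Big)+\eta^{J+1}D_0.$$
The expression in parentheses is at most $C\Gamma^jW$. By (6), the last term is at most $Ct^{2r-1}W\le CW$. ∎

It remains to prove the proposition and the lemmas.

**Proof of Proposition 1** We add examples one at a time and use the concavity of the update. This device appears in the analysis of Kalman filters (Sinopoli et al., 2004) and of randomly pivoted Cholesky (Chen et al., 2022).

Let $\rho=mt$ and $R_i=(\rho+\sum_{j\le i}\kappa_{x_j}\otimes\kappa_{x_j})^{-1}$. Let $q(s)=A\min(1,s^{\alpha-1})$, with $q(0)=A$. By (3) and $\|\kappa_x\|\le1$, we have $\langle\kappa_x,(I+sL)^{-1}\kappa_x\rangle\le q(s)$ almost surely. Define
$$s_0=0,\qquad s_{i+1}=s_i+\frac1{\rho+q(s_i)},\qquad U_i=\rho^{-1}(I+s_iL)^{-1}.$$

We claim that $\mathrm ER_i\preceq U_i$. Equality holds for $i=0$. For $z=\kappa_{x_{i+1}}$ and any $w\in\mathcal H$, the Sherman–Morrison formula gives
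$$\langle w,R_{i+1}w\rangle=\min_{a\in\mathbb R}\big\{\langle w-az,R_i(w-az)\rangle+a^2\big\}.$$
Average over the first $i$ examples, move the expectation inside the minimum, and apply the induction hypothesis. Averaging over $z$ then gives
$$\mathrm E\langle w,R_{i+1}w\rangle\le\langle w,U_iw\rangle-\mathrm E\frac{\langle z,U_iw\rangle^2}{1+\langle z,U_iz\rangle}\le\Big\langle w,\Big(U_i-\frac{U_iLU_i}{1+q(s_i)/\rho}\Big)w\Big\rangle.$$
All operators on the right are functions of $L$. The scalar inequality $1-u\le1/(1+u)$ bounds the last operator by
$$\Big(U_i^{-1}+\frac{\rho L}{\rho+q(s_i)}\Big)^{-1}=U_{i+1},$$
which proves the claim.

Next we bound $s_m$ from below. At most $\rho+2A$ indices have $s_i<1$. For each $j\ge0$, at most $\rho2^j+2A2^{j\alpha}$ indices have $s_i\in[2^j,2^{j+1})$. So for $s\ge1$, at most $3\rho s+C's^\alpha$ indices have $s_i\le s$, where $C'=4A/(1-2^{-\alpha})$.

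Choose $c_0>0$ with $3c_0+C'c_0^\alpha\le1$. If $t\le c_0$, then at most $m$ indices have $s_i\le c_0/t$, so $s_m>c_0/t$. Therefore
$$\mathrm E(S+t)^{-1}=m\,\mathrm ER_m\preceq(t+c_0L)^{-1}\preceq c_0^{-1}(L+t)^{-1}.$$
If $t>c_0$, then $(S+t)^{-1}\preceq t^{-1}I\preceq(1+1/c_0)(L+t)^{-1}$. We take $C_0=1+1/c_0$. ∎

The proof of Lemma 1 needs the following estimate, which is the source of the exponent $b$.

**Proposition 2.** *If $u=\sum_{\lambda_i\ge\mu}\lambda_i^{r-1}a_i\phi_i$ and $\sum_ia_i^2\le1$, then*
$$\mathrm E[\ell_\mu(x)u(x)^2]\le A^2\mu^{b-2}.$$

*Proof.* If $r\le1$, then $\mathrm Eu^2\le\mu^{2r-2}$ and $b=2r-\alpha$. If $r>1$ and $\alpha=\gamma$, then $\mathrm Eu^2\le1$ and $b=2-\alpha$. In both cases (3) gives the result.

Now let $r>1$ and $\alpha>\gamma$. On the indices with $\lambda_i\ge\mu$, define the matrices $T_{ij}=\mathrm E[\ell_\mu\phi_i\phi_j]$ and $\Lambda=\operatorname{diag}(\lambda_i)$. By (3), $T\preceq A\mu^{-\alpha}I$. By **A2** and the Cauchy–Schwarz inequality,
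$$\Big(\sum_iv_i\phi_i(x)\Big)^2\le A\sum_iv_i^2\lambda_i^{-\alpha}.$$
Together with **A1**, this gives $T\preceq A^2\mu^{-\gamma}\Lambda^{-\alpha}$.

Put $\tau=\min\{1,(2r-2)/\alpha\}$, so that $b-2=-\alpha(1-\tau)-\gamma\tau$. By the Löwner–Heinz inequality,
$$T\preceq(A\mu^{-\alpha})^{1-\tau}T^\tau\preceq A^2\mu^{b-2}\Lambda^{-\alpha\tau}.$$
Finally, $\sum_ia_i^2\lambda_i^{2r-2-\alpha\tau}\le1$. ∎

**Proof of Lemma 1** Write $\Pi^\perp=I-\Pi$. Let $f_+$ be the part of the expansion in **A0** with $\lambda_i\ge\mu$. Then $\|f-f_+\|\le\mu^{r-1/2}$.

Put $k=\lceil r\rceil$ and $u_j=L^{-j}f_+$. Iterating $u_{j-1}=\widehat Lu_j+(L-\widehat L)u_j$ gives
$$f_+=\widehat L^ku_k+\sum_{j=1}^k\widehat L^{j-1}(L-\widehat L)u_j.$$
The projection $\Pi^\perp$ commutes with $\widehat L$, and $\widehat L$ has norm at most $\mu$ on its range. Also $\|u_k\|\le\mu^{r-1/2-k}$. Hence
$$\|\Pi^\perp f\|\le2\mu^{r-1/2}+\sum_{j=1}^k\big\|\Pi^\perp(L-\widehat L)\mu^{j-1}u_j\big\|. \tag{7}$$
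Each function $u=\mu^{j-1}u_j$ has the form in Proposition 2, with $a_i=(\mu/\lambda_i)^{j-1}c_i$.

The projection $\Pi^\perp$ and the vector $(L-\widehat L)u$ depend on the same examples. To separate them, write $\widehat L=(S'+S'')/2$, where $S'$ and $S''$ come from the two halves of the sample. Then
$$\Pi^\perp\preceq3\mu(2\widehat L+\mu)^{-1}\preceq3\mu(S''+\mu)^{-1}.$$
The vector $w=(S'-L)u$ is independent of $S''$, and it is a centered average of $M/2$ copies of $u(x)\kappa_x$. Propositions 1 and 2 give
$$\mathrm E\|\Pi^\perp w\|^2\le3C_0\mu\,\mathrm E\langle w,(L+\mu)^{-1}w\rangle\le\frac{6C_0\mu}M\mathrm E[\ell_\mu u^2]\le\frac{6C_0A^2\mu^{b-1}}M.$$
The same bound holds with the halves exchanged, and hence for $(\widehat L-L)u$. Substituting into (7) completes the proof. ∎

**Proof of Lemma 2** Let $\widehat L$ and $S$ be the empirical operators of all $M$ examples and of the $m$ labeled ones. Let $\Pi$ be as in Lemma 1 with $\mu=Kt$. Put $G=\Pi S\Pi+t$ and $\zeta=m^{-1}\sum_i\xi_i\kappa_{x_i}$. The normal equation of (1) is $Gg'=\Pi(Sf+\zeta+tg)$, so
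$$g'-\Pi f=G^{-1}\Pi S\Pi^\perp f+G^{-1}\Pi\zeta+tG^{-1}\Pi(g-f).$$
Call these three vectors $v_1,v_2,v_3$. Then
$$\|g'-f\|^2\le\|\Pi^\perp f\|^2+3\big(\|v_1\|^2+\|v_2\|^2+\|v_3\|^2\big). \tag{8}$$

*First term.* The operator $G^{-1}\Pi S\Pi G^{-1}$ has norm at most $1/(4t)$. Thus $\|v_1\|^2\le\langle\Pi^\perp f,S\Pi^\perp f\rangle/(4t)$. Since $\Pi$ is a symmetric function of the $M$ examples, replacing $S$ by $\widehat L$ does not change the expectation. Therefore
$$\mathrm E\|v_1\|^2\le\frac K4\,\mathrm E\|\Pi^\perp f\|^2.$$

*Second term.* Given the inputs, $\zeta$ has mean zero and covariance at most $\sigma^2S/m$. Also $\operatorname{rank}\Pi\le2\operatorname{tr}\widehat L(\widehat L+\mu)^{-1}$. By (5),
$$\mathrm E\|v_2\|^2\le\frac{\sigma^2\,\mathrm E\operatorname{rank}\Pi}{4mt}\le\frac{A\sigma^2t^{-\gamma}}{2mt}.$$

*Third term.* Write $g-f=e_1+e_2$, where $e_1$ is the component along the eigenvalues of $L$ that are at least $\sqrt Kt$. Define $a\ge0$ by $a^2=\langle v_3,(S+t)v_3\rangle/t$, so that $a\ge\|v_3\|$. Since $\Pi v_3=v_3$,
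$$a^2=\langle v_3,e_1\rangle+\langle v_3,\Pi e_2\rangle\le a\sqrt{t\langle e_1,(S+t)^{-1}e_1\rangle}+a\|\Pi e_2\|.$$
We apply Proposition 1 to the first summand and $\Pi\preceq\widehat L/(Kt)$ to the second. This gives
$$\mathrm E\|v_3\|^2\le2C_0t\langle e_1,(L+t)^{-1}e_1\rangle+\frac{2\langle e_2,Le_2\rangle}{Kt}\le\frac{2C_0}{\sqrt K}\|g-f\|^2.$$

The lemma follows from (8), these three bounds, and Lemma 1. ∎

**Proof of Lemma 3** We use a leave-one-out argument, as in Forster & Warmuth (2002) and Mourtada & Rosasco (2022). Put
$$e=f-g_0,\qquad\rho=mt,\qquad T=mS+\kappa_x\otimes\kappa_x,\qquad R=(T+\rho)^{-1}.$$
By the Sherman–Morrison formula, $(mS+\rho)^{-1}\kappa_x=(1+\widehat\ell(x))R\kappa_x$. Solving (2) therefore gives
$$h(x)-e(x)=(1+\widehat\ell(x))\Big\langle R\kappa_x,\ \sum_i\xi_i\kappa_{x_i}-\rho e\Big\rangle.$$
When $\widehat\ell(x)\le1$, the mean square of this expression over the noise is at most
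$$4\rho^2\langle\kappa_x,Re\rangle^2+4\sigma^2\langle\kappa_x,RTR\kappa_x\rangle.$$
The operators $T$ and $R$ are symmetric in the $m+1$ inputs. So the expectation of this bound equals
$$\frac4{m+1}\mathrm E\big[\rho^2\langle e,RTRe\rangle+\sigma^2\operatorname{tr}\big((TR)^2\big)\big].$$
We have $RTR\preceq I/(4\rho)$. By (5), $\mathrm E\operatorname{tr}((TR)^2)\le\mathrm E\operatorname{tr}(TR)\le\mathcal N(t/2)\le2At^{-\gamma}$. This proves the first assertion.

For the second, Proposition 1 gives $\mathrm E[\widehat\ell(x)\mid x]\le C_0\ell_t(x)/m$. Now use (3) and Markov's inequality. ∎

### 4.2. Analysis for an arbitrary algorithm

In this subsection, $t$ is the smallest number in $[n^{-1/\alpha},1]$ with $B(t)\ge V(t)$. It exists because $B(1)\ge V(1)$. Then $\varepsilon^2\le2B(t)$, and either $t=n^{-1/\alpha}$ or $B(t)=V(t)$.

It suffices to prove lower bounds of order $t^{2r}$ and $t^b/N$ separately. The second is needed only for $r>1$, since otherwise $t^b/N=t^{2r}/(Nt^\alpha)\le t^{2r}$.

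The first bound uses a fixed marginal, as is customary. For the second, we perturb the marginal by an amount that $N$ examples cannot resolve, and let the target be its leading eigenfunction. This target satisfies a source condition of every order, yet it moves with the perturbation. Both bounds use the following form of Assouad's lemma (Tsybakov, 2009).

**Lemma 4.** *Let $m\ge t^{-\gamma}$, let $Q$ be a probability measure, and let $X_1,\dots,X_m$ be disjoint sets with $Q(X_j)\le t^\alpha/8$. Suppose that the pairs $(P_z,f_z)$, $z\in\{\pm1\}^m$, have the following properties.*

1. *$Q/2\le P_z\le2Q$.*
2. *On the support of $Q$, the restriction of $f_z$ to $X_j$ depends only on $z_j$, and $f_z$ does not depend on $z$ outside $\bigcup_jX_j$.*
3. *If $z$ and $z'$ differ in one coordinate, then*
$$\int(f_z-f_{z'})^2\,dQ=\Delta\qquad\text{and}\qquad 1-\int\sqrt{dP_z\,dP_{z'}}\le\frac1{4N}.$$

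*After multiplying all $f_z$ by a suitable common factor in $(0,1]$, every algorithm has error at least $\min\{m\Delta,B(t)/8\}/256$ for some $z$.*

*Proof.* If $m\Delta>B(t)/8$, rescale the targets to obtain equality. If $t=n^{-1/\alpha}$, then $Q(X_j)\le1/(8n)$. Otherwise $\sigma>0$ and $B(t)=V(t)\le\sigma^2m/n$, so $\Delta/\sigma^2\le1/(8n)$.

Let $z$ and $z'$ differ only in coordinate $j$. The Hellinger affinity for one labeled example is
$$\int e^{-(f_z-f_{z'})^2/(8\sigma^2)}\sqrt{dP_z\,dP_{z'}}\ \ge\ 1-\frac1{4N}-2\min\Big\{Q(X_j),\frac\Delta{8\sigma^2}\Big\}\ \ge\ 1-\frac1{2n}.$$
For $\sigma=0$, the exponential is read as $\mathbf 1\{f_z=f_{z'}\}$ and the minimum as $Q(X_j)$. The affinity for the whole sample is therefore at least
$$\Big(1-\frac1{2n}\Big)^n\Big(1-\frac1{4N}\Big)^N\ge\frac38.$$
By Le Cam's inequality, for uniformly random $z$, every estimate of $z_j$ is wrong with probability at least $(3/8)^2/4>1/32$.

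Estimate $z_j$ by choosing the candidate for $f_z|_{X_j}$ that is closer to $\widehat f$ in $L^2(Q)$. A wrong choice implies $\int_{X_j}(\widehat f-f_z)^2dQ\ge\Delta/4$. Summing over $j$ and using $P_z\ge Q/2$ shows that the average error is at least $m\Delta/256$. ∎

The rescaling in Lemma 4 preserves **A0**. So we only need admissible families with $m\Delta\ge ct^{2r}$ and with $m\Delta\ge ct^b/N$.

**Proof of Theorem 2** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $p\in\{t^{\alpha-\gamma},1\}$. Set
$$m=\lceil t^{-\gamma}\rceil,\quad w=t^\alpha/8,\quad c_1=18^{-1/\gamma},\quad a^2=c_1p^{1/\alpha-1},\quad\beta^2=c_1t^{1-\alpha}.$$
Note that $mw\le p/4$ and $a^2+\beta^2\le1$. Let $X_j=\{ae_0+\beta e_j,\ ae_0-\beta e_j\}$. For $0\le\delta\le1/2$, let $P_z$ assign

- mass $w(1\pm\delta z_j)/2$ to $ae_0\pm\beta e_j$, for $j=1,\dots,m$;
- mass $p-mw$ to $ae_0$;
- mass $1-p$ to the origin.

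Let $Q$ be the distribution with $\delta=0$. Then $Q/2\le P_z\le2Q$.

On the span of $e_0,\dots,e_m$, the operator $L_Q$ is diagonal. Its entries are
$$\Lambda=pa^2=c_1p^{1/\alpha}\ \text{ on }e_0,\qquad\lambda=w\beta^2=c_1t/8\ \text{ on }e_1,\dots,e_m.$$
Since $p\ge t^\alpha$, we have $\lambda\le\Lambda/8$. The operator $L_z$ of $P_z$ satisfies $L_Q/2\preceq L_z\preceq2L_Q$.

*Verification of the assumptions.* For $x$ in the support, the Löwner–Heinz inequality gives
$$\sum_i\lambda_i^\alpha\phi_i(x)^2=\langle x,L_z^{\alpha-1}x\rangle\le2\Big(\frac{\Lambda^\alpha}p+\frac{\lambda^\alpha}w\Big)\le18c_1^\alpha\le1.$$
For every $s>0$,
$$s^\gamma\mathcal N(s)\le\operatorname{tr}L_z^\gamma\le2(\Lambda^\gamma+m\lambda^\gamma)\le6c_1^\gamma\le1.$$
So **A1** and **A2** hold with $A=1$. Below we write $\bar z=m^{-1/2}\sum_jz_je_j$.

*Fixed marginal.* Take $p=1$, $\delta=0$ and $f_z=\lambda^{r-1/2}\langle\bar z,\cdot\rangle$. Assumption **A0** and the conditions of Lemma 4 hold, and $m\Delta=4\lambda^{2r}\ge ct^{2r}$.

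*Varying marginal.* Take $\delta^2=1/(32Nw)$. This is at most $1/4$, because $Nw\ge1/8$. For neighboring $z,z'$,
$$1-\int\sqrt{dP_z\,dP_{z'}}=w\big(1-\sqrt{1-\delta^2}\big)\le\frac1{32N}.$$
The plane spanned by $e_0$ and $\bar z$ is invariant under $L_z$, which acts on it by
$$\begin{pmatrix}\Lambda&\theta\\ \theta&\lambda\end{pmatrix},\qquad\theta=wa\beta\delta\sqrt m,\qquad\theta^2=\Lambda\lambda\delta^2\,\frac{mw}p\le\frac{\Lambda\lambda}{16}.$$
The larger eigenvalue $\Lambda'$ lies in $[\Lambda,2\Lambda]$ and does not depend on $z$. Its eigenvector
$$v_z=e_0+\frac\theta{\Lambda'-\lambda}\,\bar z$$
has norm at most $2$. Hence $f_z=\frac12\Lambda^{r-1/2}\langle v_z,\cdot\rangle$ satisfies **A0** and condition 2 of Lemma 4. Moreover,
$$m\Delta=\frac{\Lambda^{2r-1}\lambda\theta^2}{(\Lambda'-\lambda)^2}\ \ge\ \frac{\Lambda^{2r-2}\lambda^2m}{128Np}\ \ge\ c\,p^{(2r-2)/\alpha-1}\,\frac{t^{2-\gamma}}N.$$
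For $r\ge1+\alpha/2$, choose $p=1$. For $1<r<1+\alpha/2$, choose $p=t^{\alpha-\gamma}$. In both cases the right side equals $ct^b/N$. ∎

**Proof of Theorem 3** Let $Q$ be the uniform distribution and let $D=I-\nabla^2$. For a marginal with density $\rho$, the integral operator is $Lu=c_\nu D^{-\nu}(\rho u)$.

If $\rho\ge1/2$, then $L\succeq L_Q/2$. So for every $s>0$,
$$\ell_s(x)\le2\sum_{k\in\mathbb Z^d}\frac{c_\nu}{c_\nu+s(1+4\pi^2|k|^2)^\nu}\le Cs^{-\gamma}.$$
Thus **A1** and **A2** hold with $\alpha=\gamma$, and Theorem 1 gives the upper bound.

For the lower bound, let $k=\lceil8t^{-1/(2\nu)}\rceil$. Divide the torus into $m=k^d$ cubes $X_j$ of side $1/k$, with corners $o_j$. Then $8t^{-\gamma}\le m\le9^dt^{-\gamma}\le9^dn$. Fix a nonzero smooth function $\psi$ supported in the open unit cube, and put
$$u_z(x)=\sum_jz_j\,\psi(k(x-o_j)).$$
For every fixed real $a\ge0$ and neighboring $z,z'$,
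$$\|D^au_z\|_\infty\le Ck^{2a},\qquad\|D^a(u_z-u_{z'})\|_{L^2(Q)}\le Ck^{2a}/\sqrt m. \tag{9}$$
For integer $a$, this follows by differentiation. Otherwise, take an integer $l>a$ and use
$$D^a=c\int_0^\infty s^{-a-1}(I-e^{-sD})^l\,ds.$$
The semigroup $e^{-sD}$ contracts both norms, so in either norm $\|(I-e^{-sD})^lu\|\le\min\{2^l\|u\|,s^l\|D^lu\|\}$. Splitting the integral at $s=k^{-2}$ gives (9).

*Fixed marginal.* Take $P_z=Q$ and $f_z=ck^{-2\nu r}u_z$. By (9) with $a=\nu r$, assumption **A0** holds for small $c$. Here $m\Delta$ has order $k^{-4\nu r}$, which is the order of $t^{2r}$.

*Varying marginal.* We choose the eigenfunction first and solve for the density. Let $\delta^2=c_2m/N$, where $c_2$ is a small constant, and set
$$v_z=1+\delta k^{-2\nu}u_z,\qquad q_z=\frac{D^\nu v_z}{v_z},\qquad\rho_z=\frac{q_z}{\int q_z\,dQ}.$$
We have $\delta^2\le9^dc_2$. By (9), both $v_z$ and $D^\nu v_z$ are uniformly within $C\delta$ of $1$. So for small $c_2$, the functions $v_z,q_z,\rho_z$ all take values in $[1/2,2]$. Let $P_z$ have density $\rho_z$. Then
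$$L_zv_z=c_\nu D^{-\nu}(\rho_zv_z)=\frac{c_\nu}{\int q_z\,dQ}\,v_z.$$
Thus $v_z$ is an eigenfunction with eigenvalue at least $c_\nu/2$. It is the leading one, because both $v_z$ and the kernel are positive. The target $f_z=\frac12(c_\nu/2)^rv_z$ therefore satisfies **A0** and condition 2 of Lemma 4.

For neighboring $z,z'$, (9) gives $\|q_z-q_{z'}\|_{L^2(Q)}\le C\delta/\sqrt m$. The normalizing constants differ by no more than this, so $\rho_z-\rho_{z'}$ satisfies a bound of the same order. Hence
$$1-\int\sqrt{\rho_z\rho_{z'}}\,dQ\le\frac14\|\rho_z-\rho_{z'}\|^2_{L^2(Q)}\le\frac{Cc_2}N\le\frac1{4N}$$
for small $c_2$. Finally,
$$m\Delta\ge c\,\delta^2k^{-4\nu}\ge c\,t^{2-\gamma}/N,$$
and $b=2-\gamma$ for $r>1$. Lemma 4 completes the proof. ∎

## 5. Conclusions

We have determined the minimax error of well-specified kernel regression at every noise level, with any amount of unlabeled data. At low noise, saturation comes from uncertainty about the marginal distribution, on which the source condition depends. No supervised algorithm removes it, and regression on eigenfunctions estimated from enough unlabeled examples does.

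Two questions remain. Algorithm 1 needs the exponent $\alpha$, bounds on $r$ and $A$, and a suitable scale $t$, and we have not shown how to choose these from the data. Our lower bounds cover the worst bounded kernel and the periodic Matérn kernels, and a characterization for each individual kernel is still missing.

## Acknowledgments

The use of doubling batches to remove a logarithmic factor is adapted from D. Krieg, "Optimal Monte Carlo methods for $L_2$-approximation", *Constructive Approximation*, 49:385–403, 2019, where the marginal distribution and its eigenfunctions are known.
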